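# A Perceptron Convergence Theorem for Over-parameterized Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data with margin $\gamma$, a single threshold unit trained by the perceptron rule makes at most $1/\gamma^2$ mistakes. Minsky and Papert asked whether multilayer machines have a convergence theorem too. The standard multilayer form of the rule is the identity straight-through estimator, which backpropagates as if the thresholds were absent. We prove a convergence theorem for it. A Gaussian-initialized network with $L$ hidden layers of deterministic threshold units, all of them trained, makes $O(1/\gamma^2)$ mistakes on $n$ separable examples presented in any order, provided its width is at least $2^{O(L)}\mathrm{poly}(1/\gamma,\log n)$. Its test error is $\tilde O(1/(\gamma^2n))$. The theorem covers depths at which one update flips a constant fraction of the units in almost every layer. The proof shows that one linear statistic per layer still responds linearly to training.

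## 1 Introduction

The perceptron convergence theorem (Block, 1962; Novikoff, 1962) bounds the number of mistakes of one threshold unit in terms of the margin alone. Minsky and Papert (1969) left the multilayer case as a research problem: "Perhaps some powerful convergence theorem will be discovered, or some profound reason for the failure to produce an interesting 'learning theorem' for the multilayered machine will be found." Backpropagation avoided the difficulty by using continuous activations. Threshold units have since returned in binary-activation networks, which are trained with the *straight-through estimator* (STE) (Hinton, 2012; Bengio et al., 2013). The original STE replaces the derivative of each threshold by a constant, as the perceptron rule does for one unit.

Guarantees for this method are known for shallow networks. Yin et al. (2019) studied one hidden layer with Gaussian inputs, and showed that the identity STE can fail to be a descent method. Long et al. (2021) treated one-hidden-layer classification, and Jeong et al. (2025) gave sample complexity bounds for a one-hidden-layer model with binary weights. Ying (2026) obtained generalization bounds for the identity STE with one hidden layer, in a regime where it reduces to a convex method. For deep networks, Eilers et al. (2024) derived an infinite-width kernel for surrogate gradients. Their training theorem requires a Lipschitz activation with Lipschitz derivative, and they support its extension to thresholds by experiments. To our knowledge, no margin-based mistake bound is known for straight-through training of several threshold layers.

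Analyses of deep ReLU networks (Allen-Zhu et al., 2019; Zou et al., 2020; Cao and Gu, 2019) show that the hidden representations barely move during training. Threshold networks behave differently. Flipping a fraction $p$ of one layer flips a fraction of order $\sqrt p$ of the next. At width $m$, even the smallest change becomes macroscopic after about $\log_2\log m$ layers.

This leads to the question we study:

> *Does the perceptron rule still converge, with a bound determined by the margin, when its updates must pass through many layers of hard thresholds?*

### 1.1 Our Main Results and Contributions

**Theorem 1.1** (Informal version of Theorem 4.5 and Corollary 4.7). *Suppose that $n$ examples are separable with margin $\gamma$, by a halfspace or by random threshold features. Take a Gaussian-initialized threshold network with $L$ hidden layers of width $m\ge 2^{O(L)}\mathrm{poly}(1/\gamma,\log n)$. With high probability, the straight-through perceptron rule with slope $2$ and step size $m^{-1/4}$ makes at most $18/\gamma^2$ mistakes, however often and in whatever order the examples are presented. If they are drawn independently from a distribution with this margin, cycling through them yields test error $\tilde O(1/(\gamma^2n))$.*

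The starting point is an idea of Cao and Gu (2019). They carry a linear separator through a random ReLU network by multiplying it by the weight matrices *with the gates left out*. Tested against these vectors, each layer acts linearly up to a small error. They then use the separator to bound progress from below by a surrogate error. The backward vectors of the identity STE are the same ungated products, started from the output. We show that threshold layers act linearly when tested against them, and that this remains true during training.

**Our contributions.**

- We give a finite-width linear response formula for straight-through training (Theorem 4.3). It holds up to depth proportional to $\log m$, although representations are unstable beyond depth $\log_2\log m+5$ (Proposition 4.4).
- We deduce a mistake bound independent of depth, width, dimension and sample size. It is optimal up to a constant for linearly separable data, and it tolerates margin violations.
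- We derive test error bounds for the perceptron rule and for cross-entropy training, and a guarantee for fitting arbitrary labels.

### 1.2 Notation

The input space $\mathbb R^d$ has the Euclidean inner product. On $\mathbb R^m$ we use
$$\langle a,b\rangle=a^\top b/m,\qquad \|a\|=\langle a,a\rangle^{1/2},$$
so sign vectors have norm one. The map $u\mapsto\langle h,u\rangle a$ is written $a\otimes h$, and $\Pi_U$ is the orthogonal projection onto $U$. For $A\subseteq[m]$, we put $\mathrm{vol}(A)=|A|/m$, and $a1_A$ is $a$ with its entries outside $A$ set to zero. A standard Gaussian vector has independent $N(0,1)$ entries. We set $\mathrm{sgn}(0)=1$ and
$$c=\sqrt{2/\pi},\qquad J(\rho)=\tfrac2\pi\arcsin\rho .$$

## 2 Additional Related Work

**Margin-based analysis of neural networks.** Brutzkus et al. (2018) used a perceptron argument for two-layer leaky ReLU networks. Ji and Telgarsky (2020) and Chen et al. (2021) showed that polylogarithmic width suffices for shallow and deep ReLU networks under margin conditions. These arguments use true gradients of continuous networks.

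**Learning threshold networks.** Training a three-node threshold network is NP-complete (Blum and Rivest, 1992). Daniely et al. (2025) gave mistake bounds for targets computed by threshold networks, using learners designed for that purpose. If only the output layer is trained, the classical theorem applies directly. We fix the output layer, so every update acts through thresholds.

**Quantized networks.** Blumenfeld et al. (2019) related trainable depth to signal propagation in infinitely wide quantized networks at initialization. For the question of what straight-through SGD converges to, see the recent preprint arXiv:2612.41547.

**Techniques.** We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), and we count threshold circuits as Baum and Haussler (1989) do. Bounding sign changes by the $2/3$ power of a perturbation comes from Allen-Zhu et al. (2019) and Zou et al. (2020). Perceptron bounds with margin violations go back to Freund and Schapire (1999).

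## 3 Problem Setup and Training Algorithm

Inputs lie on the unit sphere $S^{d-1}$ and labels in $\{\pm1\}$. A network with $L\ge2$ hidden layers of width $m$ computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\mathrm{sgn}(z_l),\qquad f_W(x)=\langle v,h_L\rangle .$$
It makes a *mistake* on $(x,y)$ if $yf_W(x)\le0$. We write $\mathrm{err}_{\mathcal D}(W)$ for the probability of a mistake under a distribution $\mathcal D$.

### 3.1 Straight-Through Training with Gaussian Initialization

Fix a slope $\mu\in[1,2]$ and a step size $\eta>0$.

> **Algorithm 1.** Draw all entries independently: those of $W_1$ and $v$ from $N(0,1)$, and those of $W_2,\dots,W_L$ from $N(0,1/m)$. For each example $(x,y)$:
>
> 1. Compute $b_L=v$ and $b_{l-1}=W_l^\top b_l$ for $l=L,\dots,2$.
> 2. Compute $h_1,\dots,h_L$ and $f_W(x)$, and choose $\alpha\in[-1,1]$.
> 3. For all $l\in[L]$, set $W_l\leftarrow W_l+\eta\alpha\,\mu^{L-l+1}\,b_l\otimes h_{l-1}$.

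If $W_1$, $v$ and the hidden vectors are divided by $\sqrt m$, this is exactly backpropagation with the derivative of the activation replaced by $\mu$.

The **perceptron rule** takes $\alpha=y$ on a mistake and $\alpha=0$ otherwise. The **cross-entropy rule** takes $\alpha=-y\,\ell'(\sqrt m\,yf_W(x))$, where $\ell(z)=\log(1+e^{-z})$. The factor $\sqrt m$ gives the initial logit unit variance.

## 4 Main Theory

Define the kernels $K_0(x,x')=\langle x,x'\rangle$ and $K_{k+1}=J\circ K_k$. Throughout, $0\le k\le L-1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$.

**Definition 4.1.** A sequence $(x^t,y_t)$ is *$(k,\gamma,H)$-separable* if some $g^*$ of norm at most one in the reproducing kernel Hilbert space of $K_k$ satisfies
$$\sum_t\max\{0,\,1-y_tg^*(x^t)/\gamma\}\le H.$$
A distribution is *$(k,\gamma)$-separable* if one such $g^*$ has $yg^*(x)\ge\gamma$ almost surely.

The case $k=0$ is linear separability. The case $k=1$ includes every $g^*(x)=\mathbb E_w[a(w)\,\mathrm{sgn}(w^\top x)]$ with $w$ standard Gaussian and $|a|\le1$. This is the threshold analogue of the random feature condition of Cao and Gu (2019).

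**Definition 4.2.** A *run of length $T$* is an execution of Algorithm 1 on fixed inputs $x^1,\dots,x^T$, in which $\alpha_t\in[-1,1]$ is a fixed measurable function of the outputs $f^1,\dots,f^t$. A superscript $t$ marks a quantity in round $t$, before the update.

### 4.1 Linear Response and Convergence of Deep Threshold Networks

**Theorem 4.3.** *There are absolute constants $C_0,C$ with the following property. Fix a run of length $T$, put $P=2^LT\log(3m/\delta)$, and suppose that*
$$P^Cm^{-1/2}\le\eta\le P^{-C}.\tag{1}$$
*Then, with probability at least $1-\delta$, for all $s,t\in[T]$ and $l\in[L]$,*
$$\Big|f^t-\eta\sum_{i<t}\alpha_i\sum_{j=1}^L(c\mu)^{L-j+1}\langle h_{j-1}^i,h_{j-1}^t\rangle\Big|\le P^{C_0}\big(\eta^{7/6}+m^{-1/2}\big),\tag{2}$$
$$\big|\langle h_l^s,h_l^t\rangle-J(\langle h_{l-1}^s,h_{l-1}^t\rangle)\big|\le P^{C_0}\eta^{2/3}.\tag{3}$$

Each feature in (2) is computed with the weights of its own round. These features need not be close to the initial ones.

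**Proposition 4.4.** *Let $T=2$, $x^1=x^2$ and $\alpha_1=1$ or $-1$, and assume (1) with $C$ large enough. With probability at least $1-2\delta$, the vectors $h_l^1$ and $h_l^2$ differ in at least $30\%$ of their coordinates in every layer $l\ge\log_2\log m+5$.*

To state the convergence theorem, put
$$D_k=\sum_{l=0}^{L-1}(c\mu)^{k-l}.$$
Since $1/2\le c\mu\le2$, we have $1\le D_k\le4^L$.

**Theorem 4.5.** *Fix a set $\mathcal X\subset S^{d-1}$ of at most $n$ points and a number $H\ge0$. Put*
$$Q=2^L(8/\gamma)^{2^k}(1+H)\log(3mn/\delta),$$
*and suppose that, for a large enough absolute constant $C$,*
$$Q^Cm^{-1/2}\le\eta\le Q^{-C}.\tag{4}$$
*With probability at least $1-\delta$ over the initialization, the perceptron rule makes at most*
$$M=4\max\{D_k/\gamma^2,\ H\}$$
*mistakes on every finite or infinite $(k,\gamma,H)$-separable sequence with inputs in $\mathcal X$.*

**Remark 4.6.** The choice $\eta=m^{-1/4}$ satisfies (4) once $m\ge Q^{4C}$. For fixed $k$, this is a width of $2^{O(L)}\mathrm{poly}(1/\gamma,1+H,\log(n/\delta))$.

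Let $H=0$. For $\mu=\sqrt{\pi/2}$, all layers have equal weight in (2) and $M=4L/\gamma^2$. For $\mu=2$, we get $M\le11/\gamma^2$ when $k=0$ and $M\le18/\gamma^2$ when $k=1$. The order $1/\gamma^2$ is optimal for $k=0$: on $\lfloor\gamma^{-2}\rfloor$ randomly labeled orthonormal inputs, any learner errs at least half the time in expectation.

The sequence may be chosen by an adversary who sees the weights. For example, if $\mathcal X$ is the normalized Boolean cube, one initialization of width $2^{O(L)}\mathrm{poly}(d,1/\gamma)$ works for all targets with margin $\gamma$ and all orders of presentation.

### 4.2 Error Bounds under Specific Data Assumptions

**Corollary 4.7.** *Draw $n$ independent examples from a $(k,\gamma)$-separable distribution $\mathcal D$. Assume (4) with $H=0$, and let $n>M$. With probability at least $1-2\delta$, the perceptron rule cycling through the sample fits it after at most $M$ updates, and the resulting weights satisfy*
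$$\mathrm{err}_{\mathcal D}(W)\le\frac{M\log(n+1)+\log(1/\delta)}{n-M}.$$

**Corollary 4.8.** *Draw the sample in the same way, and assume (4) with $Q=2^L(8/\gamma)^{2^k}n\log(3m/\delta)$. With probability at least $1-2\delta$, one pass of the cross-entropy rule satisfies*
$$\frac1n\sum_{t=1}^n\mathrm{err}_{\mathcal D}(W^t)\le\frac{20D_k/\gamma^2+2\log(1/\delta)}{n}.$$

**Corollary 4.9.** *Suppose that $\|x_i\pm x_j\|\ge\phi$ for all distinct $i,j\in[n]$, where $\phi\in(0,1]$. Then every labeling has margin $\gamma$ for $K_1$, where $\gamma^2=c_1\phi/(n\sqrt{\log 2n})$ and $c_1>0$ is absolute. Hence, under (4) with $k=1$ and $H=0$, with probability at least $1-\delta$ the perceptron rule with $\mu=2$ fits every labeling in $O(n\sqrt{\log2n}/\phi)$ updates.*

## 5 Proof of the Main Theory

### 5.1 Proof of Theorem 4.3

In this proof and in the appendices, $W_l$ without a superscript is the initial matrix. We write $a\lesssim b$ if $a\le P^{C'}b$ for an absolute constant $C'$ that does not depend on the constant $C$ in (1). Since $P\ge4$, this notation absorbs absolute constants and fixed powers of $2^L$, $T$ and $\log(3m/\delta)$.

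We choose $C$ last. Thus $a\lesssim m^{-1/2}$ implies $a\le\eta/100$, and $a\lesssim\eta^p$ implies $a\le\eta^q/100$ for fixed $p>q$. Put $\varepsilon=\eta^{7/6}+m^{-1/2}$.

Let $\beta_l=b_l^1$ be the initial backward vectors, and let $\boldsymbol\beta=(\beta_1,\dots,\beta_L)$. Define
$$F_l^t=\langle\beta_l,h_l^t\rangle,\qquad F_0^t=0,\qquad \nu_l^t=\eta\mu^{L-l+1}\sum_{s<t}\alpha_s\langle h_{l-1}^s,h_{l-1}^t\rangle .$$
Then $f^t=F_L^t$ and $|\nu_l^t|\le P\eta$.

Appendix A constructs matrices $V_1,\dots,V_L$ that have the joint law of $W_1,\dots,W_L$ and are independent of $\boldsymbol\beta$. Put $\xi_l^t=V_lh_{l-1}^t$, and let $\mathcal G=[-3,3]\cap m^{-1}\mathbb Z$. The first lemma says that past updates and the previous statistic $F_{l-1}^t$ both shift layer $l$ along $\beta_l$.

**Lemma 5.1.** *There are deterministic numbers $1\le\Lambda\lesssim1$ and $\eta^2\le\varrho\lesssim\eta^2$ such that the following holds with probability at least $1-\delta/5$. For all $l$ and $t$, we have $\|\beta_l\|_\infty\le\Lambda$, $|\|\beta_l\|^2-1|\lesssim m^{-1/2}$, and*
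$$z_l^t=\xi_l^t+\kappa_l^t\beta_l+r_l^t,$$
*where $\kappa_l^t\in\mathcal G$, $\|r_l^t\|\le\varrho$ and $|\kappa_l^t-\nu_l^t-F_{l-1}^t|\lesssim m^{-1/2}$.*

The second lemma is the main step. It says that the thresholds multiply this shift by $c$.

**Lemma 5.2.** *On the event of Lemma 5.1, apart from a set of probability at most $4\delta/5$, the following holds for every $l$. If $|\kappa_l^t|\le P^2\eta$ for all $t$, then for all $s,t$,*
$$|F_l^t-c\kappa_l^t|\lesssim\varepsilon,\qquad \big|\langle h_l^s,h_l^t\rangle-J(\langle h_{l-1}^s,h_{l-1}^t\rangle)\big|\lesssim\eta^{2/3}.$$

*Proof of Theorem 4.3.* We show by induction on $l$ that $|\kappa_l^t|\le2lP\eta$ for all $t$. Lemma 5.1 gives this for $l=1$. If it holds for $l$, then Lemma 5.2 applies because $2L\le P$, and
$$|\kappa_{l+1}^t|\le P\eta+c|\kappa_l^t|+\eta\le2(l+1)P\eta .$$
So Lemma 5.2 applies in every layer. This proves (3) and gives
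$$|F_l^t-c(\nu_l^t+F_{l-1}^t)|\lesssim\varepsilon.$$
Unrolling the recursion yields $|f^t-\sum_lc^{L-l+1}\nu_l^t|\lesssim\varepsilon$, which is (2). ∎

### 5.2 Proof of Proposition 4.4

We have $z_1^2=W_1x^1\pm\eta\mu^L\beta_1$. Condition on $\|\beta_2\|\in[1/2,2]$, which fails with probability at most $\delta/5$. The first-layer units then flip independently, each with probability
$$\pi^{-1}\arctan(\eta\mu^L\|\beta_2\|)\in[\eta/8,\,1/4].$$
Since $m\eta\ge P^C$, Chernoff's bound puts the flipped fraction in $[\eta/16,1/2]$ except with probability $\delta/2$. Writing $d_l=1-|\langle h_l^1,h_l^2\rangle|$, we obtain $d_1\ge\eta/8$.

The function $J$ is odd, and $1-J(1-u)\ge0.9\sqrt u$ on $[0,1]$. The error in (3) is at most $0.1\sqrt{\eta/8}$. By induction, $d_l\ge0.8\sqrt{d_{l-1}}\ge\eta/8$, and hence
$$d_l\ge0.64\,(\eta/8)^{2^{1-l}}.$$
Since $\eta/8\ge1/m$, this exceeds $0.6$ for $l\ge\log_2\log m+5$. The flipped fraction is at least $d_l/2$. ∎

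### 5.3 Proof of Theorem 4.5

The next lemma is deterministic. It is Novikoff's argument with arbitrary nonnegative weights on the examples, as in the surrogate error bound of Cao and Gu (2019). It does not need a fixed feature map.

**Lemma 5.3.** *Consider a run on a $(k,\gamma,H)$-separable sequence, with $\alpha_t=a_ty_t$ and $a_t\in[0,1]$. Suppose that the left sides of (2) and (3) never exceed $\eta/4$ and $(\gamma/8)^{2^k}$, respectively. Put*
$$E=\sum_ta_t,\qquad Z=\max\Big\{0,\ \eta^{-1}\sum_ta_ty_tf^t\Big\}.$$
*If $E\ge4H$, then $\gamma^2E^2\le4D_k(E+2Z)$.*

*Proof.* Let $\lambda_l=(c\mu)^{L-l+1}$ and $R=\sum_l\lambda_l$. Then $R\ge1/2$ and $R=D_k\lambda_{k+1}$. In the direct sum of the layers, put
$$\Phi^t=(\sqrt{\lambda_l}\,h_{l-1}^t)_{l\in[L]},\qquad u_t=\sum_{s\le t}\alpha_s\Phi^s.$$
We have $\|\Phi^t\|^2=R$, and $|\langle u_{t-1},\Phi^t\rangle-f^t/\eta|\le1/4$ by hypothesis. Expanding $\|u_t\|^2$ round by round gives
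$$\|u_T\|^2\le2Z+E/2+RE\le2R(E+2Z).\tag{5}$$

For a lower bound, let $\Delta_l=\max_{s,t}|\langle h_l^s,h_l^t\rangle-K_l(x^s,x^t)|$ and $\epsilon_0=(\gamma/8)^{2^k}$. For $\theta,\theta'\in[0,\pi]$ we have $|\cos\theta-\cos\theta'|\ge2(\theta-\theta')^2/\pi^2$. Therefore $|J(\rho)-J(\rho')|\le\sqrt{2|\rho-\rho'|}$, and
$$\Delta_0=0,\qquad\Delta_l\le\sqrt{2\Delta_{l-1}}+\epsilon_0.$$
Induction gives $\Delta_l\le4\epsilon_0^{2^{1-l}}$, so $\Delta_k\le\gamma^2/16$.

Separability gives $\sum_t\alpha_tg^*(x^t)\ge\gamma(E-H)\ge3\gamma E/4$. By Cauchy–Schwarz in the kernel space,
$$\sum_{s,t}\alpha_s\alpha_tK_k(x^s,x^t)\ge9\gamma^2E^2/16.$$
Consequently
$$\|u_T\|^2\ge\lambda_{k+1}\Big\|\sum_t\alpha_th_k^t\Big\|^2\ge\lambda_{k+1}\gamma^2E^2/2 .$$
Comparing this with (5) proves the lemma. ∎

*Proof of Theorem 4.5.* Let $T=\lfloor M\rfloor+1$. There are at most $(2n)^T$ labeled sequences of length $T$ from $\mathcal X$. For each one, apply Theorem 4.3 to the run with $\alpha_t=y_t$, with failure probability $\delta/(2n)^T$. The corresponding $P$ is at most a fixed power of $Q$. By (4), with probability at least $1-\delta$ all these runs meet the accuracy hypotheses of Lemma 5.3.

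Suppose that the perceptron rule makes $T$ mistakes on some separable sequence. It changes the weights only on mistakes, so its first $T$ mistakes reproduce one of these runs. This subsequence is $(k,\gamma,H)$-separable and has $Z=0$ and $E=T>4H$. Lemma 5.3 gives $T\le4D_k/\gamma^2\le M$, a contradiction. ∎

### 5.4 Proof of Corollaries 4.7–4.9

*Proof of Corollary 4.7.* Theorem 4.5, applied conditionally on the sample, bounds the number of updates. For the error we use sample compression (Littlestone and Warmuth, 1986).

Condition on the initialization. Each of the at most $(n+1)^M$ index sequences of length at most $M$ defines a network, obtained by updating on those examples in order. This network is independent of the remaining examples, of which there are at least $n-M$. The probability that it fits them all and has error above $\epsilon$ is at most $e^{-\epsilon(n-M)}$. A union bound gives the claim. ∎

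*Proof of Corollary 4.8.* Condition on the sample, and apply Theorem 4.3 with $T=n$. Use Lemma 5.3 with $a_t=-\ell'(\sqrt m\,y_tf^t)$. Since $-z\ell'(z)\le1$, we have $Z\le n/(\eta\sqrt m)\le1/2$. Thus $\gamma^2E^2\le4D_k(E+1)$, which gives $E\le5D_k/\gamma^2$.

Let $X_t$ indicate a mistake in round $t$. Then $X_t\le2a_t$, so $\sum_tX_t\le10D_k/\gamma^2$. Given the initialization and the earlier examples, $X_t$ is Bernoulli with mean $p_t=\mathrm{err}_{\mathcal D}(W^t)$, so $e^{-X_t}$ has conditional mean at most $e^{-p_t/2}$. Markov's inequality for $\exp\sum_t(p_t/2-X_t)$ gives
$$\sum_tp_t\le2\sum_tX_t+2\log(1/\delta)$$
with probability at least $1-\delta$. ∎

*Proof of Corollary 4.9.* We have $J(\rho)=\sum_{p\text{ odd}}w_p\rho^p$ with $w_p=\Omega(p^{-3/2})$. Every entrywise power of the input Gram matrix is positive semidefinite. For $p\ge2\log(2n)/\phi^2$, the off-diagonal entries of the $p$-th power have magnitude at most $1/(2n)$, so its least eigenvalue is at least $1/2$.

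Summing over these $p$ shows that the Gram matrix of $K_1$ has least eigenvalue $\lambda\ge c_1\phi/\sqrt{\log2n}$. Every labeling therefore has an interpolant of squared norm at most $n/\lambda$. Normalize it and apply Theorem 4.5. ∎

## 6 Conclusions and Future Work

The perceptron convergence theorem extends to deep threshold networks trained by the identity straight-through estimator. The sufficient width is polylogarithmic in the sample size and singly exponential in the depth. We have not optimized the exponents, and we do not know whether exponential dependence on depth is necessary. Our proof uses real-valued Gaussian weights and backward vectors that do not depend on the current input. It does not cover binary weights or clipped surrogate derivatives.

## Appendix A. A Decoupled Representation of the Network

Let $\omega_2,\dots,\omega_L$ be independent standard Gaussian vectors, independent of the network. Put $\bar\beta_l=\beta_l/\|\beta_l\|$, and define
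$$V_1=W_1,\qquad V_l=W_l+\bar\beta_l\otimes(\omega_l-W_l^\top\bar\beta_l)\quad(l\ge2).$$

Condition on $v$ and on $(W_j,\omega_j)$ for $j>l$. This fixes $\beta_l$. The vector $W_l^\top\bar\beta_l=\beta_{l-1}/\|\beta_l\|$ is standard Gaussian, and is independent of $W_l-\bar\beta_l\otimes W_l^\top\bar\beta_l$. Hence $V_l$ has the law of $W_l$ and is independent of $\beta_{l-1}$. By descending induction, $V_1,\dots,V_L$ and $\boldsymbol\beta$ are mutually independent.

For $l\ge2$ and every $h$, the definition gives
$$W_lh=V_lh+\Big(\frac{\langle\beta_{l-1},h\rangle}{\|\beta_l\|^2}-\frac{\langle\omega_l,h\rangle}{\|\beta_l\|}\Big)\beta_l,\qquad\langle\bar\beta_l,V_lh\rangle=\langle\omega_l,h\rangle.\tag{6}$$
The run does not depend on $\omega_l$, so $\langle\omega_l,h_{l-1}^t\rangle\sim N(0,1/m)$.

## Appendix B. Proof of Lemmas in Section 5

### B.1 Proof of Lemma 5.1

By Appendix A, $\beta_l$ is $\|\beta_{l+1}\|$ times a standard Gaussian vector, with factor $1$ when $l=L$. In particular, $\|\beta_l\|^2$ is a product of at most $L$ variables with law $\chi_m^2/m$. Standard Gaussian tail bounds give the stated estimates on $\beta_l$, together with
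$$\|W_l\|_{\rm op}\le3,\qquad|\langle\omega_l,h_{l-1}^t\rangle|\lesssim m^{-1/2}\qquad(l\ge2),$$
all with probability at least $1-\delta/5$.

Suppose that $\|W_l^s\|_{\rm op}\le4$ for all $l\ge2$ and $s\le t$. Then $\|b_l^s\|\le2\cdot4^L$, and so
$$\|W_l^{t+1}-W_l\|_{\rm op}\le2\cdot8^LT\eta\le1.$$
By induction these bounds hold throughout the run. Starting from $b_L^t=\beta_L$, the identity
$$b_{l-1}^t-\beta_{l-1}=W_l^\top(b_l^t-\beta_l)+(W_l^t-W_l)^\top b_l^t$$
then gives $\|b_l^t-\beta_l\|\le 4\cdot96^LT\eta\lesssim\eta$.

The update rule says that
$$z_l^t=W_lh_{l-1}^t+\eta\mu^{L-l+1}\sum_{s<t}\alpha_s\langle h_{l-1}^s,h_{l-1}^t\rangle\,b_l^s.$$
Hence $\|z_l^t-W_lh_{l-1}^t-\nu_l^t\beta_l\|\lesssim\eta^2$. Substitute (6) when $l\ge2$. The resulting coefficient of $\beta_l$ differs from $\nu_l^t+F_{l-1}^t$ by $\lesssim m^{-1/2}$ and lies in $[-3,3]$. Round it to $\mathcal G$, which adds at most $\|\beta_l\|/m\le\eta^2$ to the norm of the remainder. ∎

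### B.2 Proof of Lemma 5.2

We need four lemmas, proved in Appendix C. Each asserts that its conclusion holds on the events of Lemma 5.1 and of the preceding lemmas, apart from a further set of probability at most $\delta/5$.

Training makes $h_{l-1}^t$ depend on $V_l$. We handle this with a family of patterns that contains $h_{l-1}^t$ and is independent of $V_l$. Let $\mathcal R_0=\{x^1,\dots,x^T\}$ and
$$\mathcal R_l=\{\mathrm{sgn}(V_lh+\kappa\beta_l+r):\ h\in\mathcal R_{l-1},\ \kappa\in\mathcal G,\ \|r\|\le\varrho\}.$$
The set $\mathcal R_l$ is determined by $(\boldsymbol\beta,V_1,\dots,V_l)$. On the event of Lemma 5.1 it contains every $h_l^t$.

**Lemma B.1.** *There is a deterministic $N\lesssim m\eta^{4/3}$ such that $\log|\mathcal R_l|\le N$ for all $l$. For all $h,\kappa,r$ in the definition of $\mathcal R_l$, removing $r$ changes at most $N$ signs.*

A direct union bound over $\mathcal R_{l-1}$ would estimate $F_l^t$ with error $\sqrt{N/m}\approx\eta^{2/3}$, which exceeds the signal $\eta$. We therefore use it only for units close to their thresholds, where the variance is small. Put $\tau=2P^2\Lambda\eta$.

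**Lemma B.2.** *For all $l$, all $t\le T$ and all $h,h',h^1,\dots,h^t\in\mathcal R_{l-1}$:*

*(a) $|\langle\mathrm{sgn}(V_lh),\mathrm{sgn}(V_lh')\rangle-J(\langle h,h'\rangle)|\lesssim\eta^{2/3}$.*

*(b) $\mathrm{vol}\{j:(V_lh)_j\in I\}\lesssim|I|+\eta^{4/3}$ for every interval $I\subseteq[-1,1]$.*

*(c) Let $B=\{j:\min_{s\le t}|(V_lh^s)_j|\le\tau\}$. For every $\kappa\in\mathcal G$ with $|\kappa|\le P^2\eta$,*
$$|\langle\beta_l1_B,\mathrm{sgn}(V_lh^t+\kappa\beta_l)\rangle-c\kappa|\lesssim\eta^{7/6}.$$

The remaining units turn out to be outputs of a small threshold circuit whose inputs are independent of $\beta_l$. The next lemma supplies those inputs.

**Lemma B.3.** *On an enlarged probability space there are lists $\Gamma_l$ of at most $2T$ vectors in $\mathbb R^m$, each list independent of $\boldsymbol\beta$, with the following properties. Put $U_l^t=\mathrm{span}(\Gamma_l,h_l^1,\dots,h_l^{t-1})$. For all $l,t$, we have $z_l^t\in U_l^t+\mathbb R\beta_l$, and some $g\in\mathrm{span}(\Gamma_l)$ satisfies*
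$$\|\xi_l^t-g\|\lesssim\eta^{2/3},\qquad|\langle\beta_l,\xi_l^t-g\rangle|\lesssim m^{-1/2}.$$

Let $\psi(u)=\mathrm{sgn}(u)1\{|u|>\tau\}$, applied entrywise. For $\sigma^1,\dots,\sigma^t\in\{0,\pm1\}^m$, let $S^s$ be the support of $\sigma^s$, and let $S^0=[m]$. Call the sequence *admissible for layer $l$* if, for each $s\le t$,
$$\sigma^s=\psi(u)1_{S^{s-1}}\quad\text{for some }u\in\mathrm{span}(\Gamma_l,\sigma^1,\dots,\sigma^{s-1}).$$

**Lemma B.4.** *For every $l$ and every admissible sequence of length $0\le t\le T$, the space*
$$Y=\{u1_{S^t}:u\in\mathrm{span}(\Gamma_l,\sigma^1,\dots,\sigma^t)\}$$
*satisfies $\|\Pi_Y\beta_l\|\lesssim m^{-1/2}$.*

*Proof of Lemma 5.2.* We work on the intersection of all these events, so the rest of the argument is deterministic. Fix a layer with $|\kappa_l^t|\le P^2\eta$ for all $t$, and drop the subscript $l$.

**Step 1: inner products.** The vectors $\mathrm{sgn}(\xi^t+\kappa^t\beta)$ and $\mathrm{sgn}(\xi^t)$ can differ only where $|\xi_j^t|\le\tau$. By Lemmas B.1 and B.2(b), $h^t$ differs from $\mathrm{sgn}(\xi^t)$ on a set of volume $\lesssim\eta$. Lemma B.2(a) now gives the second assertion.

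**Step 2: removing $\beta$ from the preactivations.** We construct numbers $\theta_t$ such that
$$\check z^t:=\xi^t+r^t-\theta_t\beta\in U^t,\qquad|\theta_t|\lesssim\varepsilon.\tag{7}$$
Suppose that $\theta_1,\dots,\theta_t$ have been constructed, where $0\le t\le T$. In this step we use only the weaker bound $|\theta_s|\le\eta$, so the hidden constants do not grow with $t$.

For $s\le t$, let $A^s$ be the set of $j$ such that $|\check z_j^i|\le\tau$ for some $i\le s$, with $A^0=\emptyset$. The entries of $z^s-\check z^s=(\kappa^s+\theta_s)\beta$ have magnitude at most $\tau$. Hence
$$\sigma^s:=h^s1_{[m]\setminus A^s}=\psi(\check z^s)1_{[m]\setminus A^{s-1}}.$$
Outside $A^{s-1}$ we have $h^i=\sigma^i$ for all $i<s$. So $\check z^s\in U^s$ agrees there with a vector in $\mathrm{span}(\Gamma,\sigma^1,\dots,\sigma^{s-1})$. This shows that $\sigma^1,\dots,\sigma^t$ is admissible. Let $Y$ be its space from Lemma B.4. If $t\ge1$, then $\sigma^t\in Y$, and
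$$|\langle\beta,\sigma^t\rangle|\lesssim m^{-1/2}.\tag{8}$$

If $j\in A^t$, then $|\xi_j^s|\le3\tau$ or $|r_j^s|>\tau$ for some $s\le t$. Lemma B.2(b) and Markov's inequality give
$$\mathrm{vol}(A^t)\lesssim\tau+\eta^{4/3}+\varrho^2/\tau^2\lesssim\eta.$$

Now let $t<T$. Every $u\in U^{t+1}$ has $u1_{[m]\setminus A^t}\in Y$. Therefore
$$\|\Pi_{U^{t+1}}\beta\|\le\|\Pi_Y\beta\|+\Lambda\,\mathrm{vol}(A^t)^{1/2}\lesssim\eta^{1/2}.$$
Take $g$ from Lemma B.3 for round $t+1$, and put
$$o=\xi^{t+1}+r^{t+1}-g=z^{t+1}-\kappa^{t+1}\beta-g.$$
By that lemma, $o=u+\theta_{t+1}\beta$ for some $u\in U^{t+1}$ and some real $\theta_{t+1}$. Moreover, $\|o\|\lesssim\eta^{2/3}$ and $|\langle\beta,o\rangle|\lesssim m^{-1/2}+\eta^2$.

Take the inner product of $o$ with $\beta-\Pi_{U^{t+1}}\beta$, whose squared norm is at least $1/2$. This gives
$$|\theta_{t+1}|\le2|\langle\beta,o\rangle|+2\|\Pi_{U^{t+1}}\beta\|\,\|o\|\lesssim\varepsilon.$$
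Also $\check z^{t+1}=g+u\in U^{t+1}$. This completes the induction, so (7) and (8) hold for all $t\in[T]$.

**Step 3: units near their thresholds.** Let $B^t=\{j:\min_{s\le t}|\xi_j^s|\le\tau\}$. If $j\in A^t\triangle B^t$, then for some $s\le t$ exactly one of $|\check z_j^s|$ and $|\xi_j^s|$ is at most $\tau$. For this $s$,
$$|r_j^s|>\varepsilon\qquad\text{or}\qquad\big||\xi_j^s|-\tau\big|\le\varepsilon+\Lambda|\theta_s|.$$
By (7) and Lemma B.2(b),
$$\mathrm{vol}(A^t\triangle B^t)\lesssim\varrho^2/\varepsilon^2+\varepsilon+\eta^{4/3}\lesssim\varepsilon.$$

Write $F^t=\langle\beta,\sigma^t\rangle+\langle\beta1_{A^t},h^t\rangle$. The first term is bounded by (8). In the second, replace $A^t$ by $B^t$ and $h^t$ by $\mathrm{sgn}(\xi^t+\kappa^t\beta)$. The change is at most
$$\Lambda\,\mathrm{vol}(A^t\triangle B^t)+2\Lambda N/m\lesssim\varepsilon.$$
Lemma B.2(c) now gives $|F^t-c\kappa^t|\lesssim\varepsilon$. ∎

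## Appendix C. Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Put $w=\varrho^{2/3}$ and $N_l=\log|\mathcal R_l|$. Condition on $(\boldsymbol\beta,V_1,\dots,V_{l-1})$. For fixed $h\in\mathcal R_{l-1}$ and $\kappa\in\mathcal G$, let $X$ count the coordinates with $|(V_lh+\kappa\beta_l)_j|\le w$.

The vector $V_lh$ is standard Gaussian, so $X$ is a sum of independent indicators, each of mean at most $w$. Thus $\mathbb Ee^X\le e^{2mw}$. Since $|\mathcal G|\le7m$, with probability at least $1-\delta/(5L)$ every pair $(h,\kappa)$ satisfies
$$X\le X_*:=2mw+N_{l-1}+\log(35mL/\delta).$$

Any other coordinate can change sign only if $|r_j|>w$, and there are at most $m\varrho^2/w^2=mw$ such coordinates. A pattern in $\mathcal R_l$ is therefore specified by $(h,\kappa)$, at most $X_*$ signs, and a subset of $[m]$ of size at most $mw$. Hence
$$N_l\le N_{l-1}+\log(7m)+X_*+mw\log(m+1)=2N_{l-1}+N_*,$$
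where $N_*$ does not depend on $l$. Since $m\eta^{4/3}\ge1$, we have $N_*\lesssim m\eta^{4/3}$. The number $N=2^L(\log T+N_*)$ bounds both $N_l$ and the number $X_*+mw$ of possible sign changes. ∎

### C.2 Proof of Lemma B.2

Condition on $(\boldsymbol\beta,V_1,\dots,V_{l-1})$. We may assume that $\log|\mathcal R_{l-1}|\le N$ and that $\beta_l$ satisfies the bounds of Lemma 5.1, since the conditioning determines both events. The rows of $V_l$ remain independent Gaussians.

Allow failure probability $\delta/(15L)$ for each part. In each union bound below, the logarithm of the number of cases divided by this probability is $\lesssim m\eta^{4/3}$.

(a) Two standard Gaussian variables with correlation $\rho$ have sign correlation $J(\rho)$. Apply Hoeffding's inequality and a union bound over $(h,h')$.

(b) Enlarge $I$ so that its endpoints lie in $m^{-1}\mathbb Z$. This adds at most $2/m$ to its length and leaves at most $(2m+1)^2$ intervals. The number $X$ of coordinates in $I$ satisfies $\mathbb Ee^X\le e^{m|I|}$. Apply Markov's inequality and a union bound over $(h,I)$.

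(c) There are at most $7mTe^{TN}$ cases. Fix one, and put
$$X_j=\beta_{l,j}\,1\{j\in B\}\,\mathrm{sgn}\big((V_lh^t)_j+\kappa\beta_{l,j}\big).$$
These variables are independent, with $|X_j|\le\Lambda$ and $\mathbb EX_j^2\le\Lambda^2T\tau$.

When $j\notin B$, the shift $\kappa\beta_{l,j}$ does not affect the sign. The variable $1\{j\notin B\}\,\mathrm{sgn}((V_lh^t)_j)$ is an odd function of row $j$ of $V_l$, so it has mean zero. It follows that
$$\mathbb EX_j=\beta_{l,j}\,\mathrm{erf}(\kappa\beta_{l,j}/\sqrt2)=c\kappa\beta_{l,j}^2+O(\Lambda\tau^3).$$
The average of these means differs from $c\kappa$ by $\lesssim\eta^2$. Bernstein's inequality and the union bound show that $m^{-1}\sum_jX_j$ deviates from its mean by
$$\lesssim\sqrt{\tau\,\eta^{4/3}}+\eta^{4/3}\lesssim\eta^{7/6}.\qquad∎$$

### C.3 Proof of Lemma B.3

**Gaussian innovations.** The run accesses $W_2,\dots,W_L$ only through matrix–vector products. Round $t$ first computes $W_l^\top b_l^t$ for $l=L,\dots,2$, and then $W_lh_{l-1}^t$ for $l=2,\dots,L$. Each query vector is determined by $v$, $W_1$ and the earlier products.

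Fix $l\ge2$. Apply Gram–Schmidt to $b_l^1,\dots,b_l^T$ to obtain $p_1,\dots,p_T$, and to $h_{l-1}^1,\dots,h_{l-1}^T$ to obtain $q_1,\dots,q_T$. Use the zero vector when there is no new direction. Let $\Pi_t$ and $\Pi_t'$ project onto $\mathrm{span}(p_1,\dots,p_t)$ and $\mathrm{span}(q_1,\dots,q_t)$, respectively.

With fresh independent standard Gaussian vectors $\zeta_t,\tilde\zeta_t$, define the *innovations* of layer $l$ by
$$\tilde g_t=(I-\Pi'_{t-1})W_l^\top p_t+\Pi'_{t-1}\tilde\zeta_t,\qquad g_t=(I-\Pi_t)W_lq_t+\Pi_t\zeta_t .$$
If $p_t=0$, set $\tilde g_t=\tilde\zeta_t$ instead. If $q_t=0$, set $g_t=\zeta_t$.

Each innovation is standard Gaussian conditionally on the past. To see this, argue by induction over the queries. Given the past, the unexplored blocks $(I-\Pi)W_l(I-\Pi')$ of the different layers are independent Gaussian matrices on the current orthogonal complements. A query with a new direction reveals one row or column of one block, in an orthonormal basis determined by the past. It leaves the rest of the block independent, and the fresh vector supplies the missing coordinates of the innovation.

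For the layers $l,\dots,L$, the same argument applies when the past includes $W_1,\dots,W_{l-1}$ and all the $\omega_j$. The first backward pass reveals $\boldsymbol\beta$. We conclude:

> $(*)$ The innovations of layers $l,\dots,L$, other than the vectors $\tilde g_1$, are independent standard Gaussian vectors, jointly independent of $(\boldsymbol\beta,V_1,\dots,V_{l-1})$.

Let $\Gamma_l$ consist of $g_1,\dots,g_T$ from layer $l$ and, if $l<L$, of $\tilde g_2,\dots,\tilde g_T$ from layer $l+1$. For $l=1$, use $W_1x^t$ in place of $g_t$. By $(*)$ and Appendix A, each $\Gamma_l$ is independent of $\boldsymbol\beta$.

**The span property.** In layer $l+1$, the vector $\tilde g_1$ is a multiple of $\beta_l$, and $W_{l+1}^\top p_s\in\mathrm{span}(\tilde g_s,h_l^1,\dots,h_l^{s-1})$. The range of $(W_{l+1}^t-W_{l+1})^\top$ lies in $\mathrm{span}(h_l^1,\dots,h_l^{t-1})$. Hence $b_l^t\in U_l^t+\mathbb R\beta_l$. This also holds for $l=L$, where $b_L^t=\beta_L$.

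In layer $l\ge2$, we have $W_lq_s\in\mathrm{span}(g_s,b_l^1,\dots,b_l^s)$. In layer $1$, the vector $W_1x^t$ belongs to $\Gamma_1$. Finally, the range of $W_l^t-W_l$ lies in $\mathrm{span}(b_l^1,\dots,b_l^{t-1})$. Together these facts give $z_l^t\in U_l^t+\mathbb R\beta_l$.

**The approximation.** For $l=1$, take $g=\xi_1^t$. For $l\ge2$, write
$$h=h_{l-1}^t=\sum_{s\le t}e_sq_s,\qquad e_s=\langle q_s,h\rangle,$$
and take $g=\sum_{s\le t}e_sg_s$. Note that $|e_s|\le1$.

If $i\le s$ and $p_i\ne0$, then $\langle p_i,W_lq_s\rangle=\langle\tilde g_i,q_s\rangle$, because $\Pi'_{i-1}q_s=0$. Thus, whenever $q_s\ne0$,
$$W_lq_s-g_s=\sum_{i\le s}\big(\langle\tilde g_i,q_s\rangle-\langle p_i,g_s\rangle\big)p_i .$$
By (6), $\xi_l^t-W_lh$ is a multiple of $p_1=\bar\beta_l$. So $\xi_l^t-g$ lies in $\mathrm{span}(p_1,\dots,p_t)$. Its coefficient on $p_1$ is
$$\langle\omega_l,h\rangle-\sum_{s\le t}e_s\langle p_1,g_s\rangle,$$
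and its coefficient on a nonzero $p_i$ with $i\ge2$ is
$$\langle\tilde g_i,h\rangle-\sum_{s<i}e_s\langle\tilde g_i,q_s\rangle-\sum_{s=i}^te_s\langle p_i,g_s\rangle .$$

Apart from $\langle\tilde g_i,h\rangle$, every inner product in these two displays pairs a standard Gaussian vector with an independent vector of norm at most one. With probability at least $1-\delta/10$, all of them have magnitude $\lesssim m^{-1/2}$, simultaneously over layers and rounds.

For the remaining terms, $(*)$ shows that $\tilde g_i$ is independent of $\mathcal R_{l-1}$ when $i\ge2$. On the event $\log|\mathcal R_{l-1}|\le N$, a union bound over this family gives
$$\max_{h'\in\mathcal R_{l-1}}|\langle\tilde g_i,h'\rangle|\lesssim\eta^{2/3},$$
with total failure probability at most $\delta/10$ over all $i$ and $l$. Since $h\in\mathcal R_{l-1}$, the coefficient on $p_1$ has magnitude $\lesssim m^{-1/2}$ and all the others have magnitude $\lesssim\eta^{2/3}$. Both estimates follow. ∎

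### C.4 Proof of Lemma B.4

Condition on $\Gamma_l$, which determines the admissible sequences. Given $\sigma^1,\dots,\sigma^{s-1}$, the vector $u$ ranges over a space of dimension at most $3T$. The sets $\{j:u_j>\tau\}$ are then cut by halfspaces from $m$ fixed points of $\mathbb R^{3T}$. By Sauer's lemma there are at most $(m+1)^{3T+1}$ of them, and the same holds for the sets $\{j:u_j<-\tau\}$.

There are therefore at most $(T+1)(m+1)^{8T^2}$ admissible sequences of length at most $T$. The logarithm of this number is $\lesssim1$.

Write $\beta_l=\|\beta_{l+1}\|g$, with factor $1$ when $l=L$. The vector $g$ is standard Gaussian and independent of $\Gamma_l$. For each admissible sequence, $m\|\Pi_Yg\|^2$ is chi-squared with at most $3T$ degrees of freedom, so it exceeds $6T+3x$ with probability at most $e^{-x}$. A union bound over sequences and layers gives $\|\Pi_Yg\|\lesssim m^{-1/2}$ with probability at least $1-\delta/5$. Since $\|\beta_{l+1}\|\le2$ on the event of Lemma 5.1, the lemma follows. ∎
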